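# The Power of Adaption in Neural Network Approximation with Limited Information: Sharp Worst Case Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case error of approximating elements of a bounded, convex and symmetric class by networks with $k$ neurons, built deterministically from exact values of $n$ continuous linear functionals. Bounds of Kon and Plaskota imply that an adaptive choice of the functionals reduces this error by a factor of at most 3. We show that 3 is best possible. The same examples show that the classical bound 2 on the gain from adaption for linear problems is best possible. In $L_p$, $1\le p<\infty$, the two constants are exactly $1+J_p$ and $J_p$, where $J_p=\max\{2^{1/p},2^{1-1/p}\}$. For ellipsoids in a Hilbert space the constant for networks is $\sqrt2$. There, $m$ additional adaptive observations bring the error within a factor $\sqrt{1+2^{-m/2}}$ of the larger of the $n$th minimal radius of information and the best $k$-term error. If the dictionary is an orthonormal basis, the factor is $\sqrt{1+2^{-m}}$. Both factors are sharp for every $m$.

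## 1 Introduction

Kon and Plaskota (2001) consider approximation under two simultaneous restrictions. An element $f$ of a class $\mathcal F$ is known only through $n$ observations, and its approximation must be a network, that is, a combination of $k$ elements of a dictionary. Let $r_n$ and $s_k$ be the minimal errors under the first and the second restriction alone. They prove that the minimal error under both satisfies

$$\max\{r_n,s_k\}\le e(n,k)\le 2r_n+s_k. \tag{1}$$

They also show that the lower bound is attained for an ellipsoid in a Hilbert space whose axes form the dictionary.

The upper bound comes from a procedure that first collects the information and only then looks at the dictionary. The model, however, permits *adaptive* information, where each observation depends on the earlier ones. We ask how much of the gap in (1) adaption can close.

For convex and symmetric classes and unrestricted approximations, adaption reduces the error by a factor of at most 2; see Gal and Micchelli (1980) and Traub and Woźniakowski (1980). For ellipsoids it does not reduce the error at all. Kon and Novak (1989, 1990) found linear problems for which it helps slightly. To our knowledge the best constant has remained undetermined; see Novak (1996) and Novak and Woźniakowski (2008, Chapter 4) for this problem, and Krieg and Ullrich (2026) for a recent survey of the area. Larger gains require randomization or a loss of symmetry or convexity; see Krieg, Novak, and Ullrich (2026).

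We show that adaption can close the whole gap. We construct a convex and symmetric class on which $n$ adaptive observations almost attain the lower bound in (1). On the same class, exponentially many nonadaptive observations and any number of neurons do essentially no better than the upper bound.

The table gives the supremum of the ratio of nonadaptive to adaptive minimal errors. It is taken over bounded, convex and symmetric classes, dictionaries, $n$ and $k$. Algorithms are deterministic and may observe any continuous linear functional.

| Setting | Unrestricted approximations | Networks |
|---|---|---|
| all normed spaces | $2$ | $3$ |
| $L_p$, $1\le p<\infty$ | $J_p$ | $1+J_p$ |
| ellipsoids in Hilbert spaces | $1$ (classical) | $\sqrt2$ |

Here $J_p=\max\{2^{1/p},2^{1-1/p}\}$. The upper bounds in the first two rows follow quickly from known results, and our contribution there is the examples. These use specially built dictionaries and let $n$ grow. We do not determine the suprema for a fixed $n$.

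For ellipsoids we prove more. For every ellipsoid and every dictionary, $O(\log(1/\delta))$ additional adaptive observations, and no additional neurons, give error $(1+\delta)\max\{r_n,s_k\}$. We find the best constant for each number of additional observations. No fixed number of additional nonadaptive observations guarantees a constant below $\sqrt2$, even for orthonormal dictionaries.

Section 2 contains the definitions and the general upper bounds. The examples in $L_p$ are constructed in Section 3. Section 4 gives the algorithm for ellipsoids, and Section 5 shows that its bounds cannot be improved.

## 2 The two kinds of information

Let $F$ be a real normed space and let $\mathcal F\subset F$ be bounded, convex and symmetric about zero.

### 2.1 Minimal errors

*Information* has the form $Nf=(L_1f,\dots,L_nf)$ with $L_j\in F^*$. It is *adaptive* if $L_j$ may depend on $L_1f,\dots,L_{j-1}f$, and *nonadaptive* if the functionals are fixed in advance. For a *dictionary* $\mathcal D\subset F$, let $F_k$ be the set of linear combinations of at most $k$ elements of $\mathcal D$. Its members are the *networks* with $k$ neurons. Put

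$$r_n=\inf_{N,\varphi}\ \sup_{f\in\mathcal F}\|f-\varphi(Nf)\|,\qquad s_k=\sup_{f\in\mathcal F}\operatorname{dist}(f,F_k),$$

where $N$ is adaptive with at most $n$ observations and $\varphi$ is any mapping into $F$. The error $e(n,k)$ is defined like $r_n$, with $\varphi$ mapping into $F_k$. If $N$ is required to be nonadaptive we write $r_n^{\rm non}$ and $e^{\rm non}(n,k)$. Clearly $e(n,k)\ge\max\{r_n,s_k\}$.

### 2.2 Upper bounds on the gain from adaption

Let $J(F)$ be the smallest number such that

$$\inf_{c\in K}\ \sup_{f\in K}\|f-c\|\le J(F)\cdot\tfrac12\operatorname{diam}K$$

for all nonempty bounded convex sets $K\subset F$. Always $J(F)\le2$. Prus (1990) and Domínguez Benavides (1991) proved that $J(L_p)=J_p$ for $1<p<\infty$; they state this for the normal structure coefficient $2/J$. Thus $J(L_p)\le J_p$ for $1\le p<\infty$.

The next lemma combines the classical argument on adaption with the proof of (1).

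**Lemma 1** *We have*

$$r_n^{\rm non}\le J(F)\,r_n,\qquad e^{\rm non}(n,k)\le J(F)\,r_n+s_k\le(1+J(F))\,e(n,k).$$

*Proof.* Let $\varepsilon>r_n$ and take $(N,\varphi)$ with error at most $\varepsilon$. Let $N_0$ be the nonadaptive information consisting of the functionals that $N$ uses for $f=0$. If $h\in\mathcal F$ and $N_0h=0$, then $N$ does not distinguish $h$ from $-h$. Hence

$$h\in\mathcal F,\quad N_0h=0\quad\Longrightarrow\quad\|h\|\le\varepsilon. \tag{2}$$

Applying (2) to $h=(f-f')/2$, we see that each nonempty set $\{f\in\mathcal F:N_0f=y\}$ has diameter at most $2\varepsilon$. The set is convex, so for any $\eta>0$ it contains a point $c$ within $J(F)\varepsilon+\eta$ of all its elements. For the first claim, output $c$. For the second, output a network within $s_k+\eta$ of $c$. □

## 3 Adaption in the combined model

Our examples use a simplex whose radius is almost $J_p$ times half its diameter. The class contains many copies of it, each marked by a short label. Adaptive information reads the label and then inspects the right copy, while nonadaptive information must leave some copy almost unobserved.

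The simplices are the usual extremal configurations in $L_p=L_p(0,1)$.

**Lemma 2** *Let $1\le p<\infty$ and $\delta>0$. There are linearly independent unit vectors $v_1,v_2,\ldots\in L_p$ and an integer $d$ such that*

$$\Big\|\sum_ib_iv_i\Big\|\le\|b\|_2,\qquad\|v_i-v_j\|=2/J_p\quad(i\ne j), \tag{3}$$

*and, for every set $S$ of $d$ indices and every $w\in L_p$,*

$$\max_{i\in S}\|v_i-w\|\ge1-\delta. \tag{4}$$

*Proof.* For $p\le2$ take the Rademacher functions, for which (3) is immediate. Let $\bar v=d^{-1}\sum_{i\in S}v_i$. Since $v_i(x)=\pm1$, we have $d^{-1}\sum_{i\in S}|v_i(x)-t|\ge1-|\bar v(x)|$ for every real $t$. Integration gives

$$\max_{i\in S}\|v_i-w\|_p\ge\max_{i\in S}\|v_i-w\|_1\ge1-d^{-1/2}.$$

For $p>2$ take unit vectors with disjoint supports. Again (3) is immediate, and so is (4) if $\|w\|\ge2$. Otherwise the restriction of $w$ to the support of some $v_i$, $i\in S$, has norm at most $2d^{-1/p}$. In both cases a large $d$ gives (4). □

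**Theorem 1** *Let $1\le p<\infty$ and $r,s,\eta>0$. There is a constant $C$ such that for every $n'\ge2$ one can find a finite dimensional, compact, convex and symmetric class $\mathcal F\subset L_p$, a dictionary, and $n\le C\ln n'$ with $s_1\le s$ and*

$$r_n\le r+\eta,\qquad r_{n'}^{\rm non}\ge J_p\,r-\eta,$$

$$e(n,1)\le\max\{r,s\}+\eta,\qquad e^{\rm non}(n',1)\ge J_p\,r+s-\eta.$$

*The adaptive observations are made in two rounds. For $p=1$ the last inequality holds for $e^{\rm non}(n',k)$ with every $k\ge1$.*

*Proof.* By scaling we assume $r=1/J_p$. Fix $0<\delta<1/4$. We prove the inequalities with $O(\delta)$ in place of $\eta$, where the implied constants depend only on $s$.

*The class.* Splitting $(0,1)$ into halves, write $L_p=F'\oplus_pF''$, where both summands are isometric to $L_p$. Take $d$ and $v_i\in F''$ from Lemma 2. Let $B=\lceil n'/\delta^2\rceil$ and divide $\{1,\dots,Bd\}$ into blocks $S_1,\dots,S_B$ of size $d$.

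Let $\nu=\lceil4\delta^{-4}\ln B\rceil$, and let $|\cdot|$ denote the Euclidean norm in $\mathbb R^\nu$. There are unit vectors $\ell_1,\dots,\ell_B\in\mathbb R^\nu$, the *labels*, such that

$$|\langle\ell_\beta,\ell_\gamma\rangle|\le\delta^2\qquad(\beta\ne\gamma).$$

Indeed, for random vectors in $\{\pm\nu^{-1/2}\}^\nu$, Hoeffding's inequality shows that a given pair fails with probability at most $2e^{-\nu\delta^4/2}\le2B^{-2}$. Such vectors are a standard tool for locating the large entries of a vector in $\ell_1$; see, e.g., Nelson, Nguyen, and Woodruff (2014).

Put $\Lambda=s$ if $p=1$ and $\Lambda=(1+s)/\delta$ if $p>1$. Independent Gaussian variables provide a linear map $E:\mathbb R^\nu\to F'$ with $\|Ey\|=\Lambda|y|$. For $w\in F''$ write $[y,w]=Ey+w$, so that

$$\|[y,w]\|^p=\Lambda^p|y|^p+\|w\|^p.$$

Let $f_i=[\ell_\beta,v_i]$ for $i\in S_\beta$, and define

$$\mathcal F=\Big\{\sum_{i=1}^{Bd}a_if_i+\sum_{i=1}^{Bd}b_iv_i:\ \|a\|_1\le1,\ \|b\|_2\le\delta\Big\}.$$

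*The dictionary.* We need two properties:

$$\text{every }[y,w]\text{ lies within }s|y|\text{ of some element of }F_1, \tag{5}$$

$$\max_{i\in S_\beta}\|f_i-g\|\ge1+s-O(\delta)\quad\text{for all }\beta\text{ and all }g\in F_1. \tag{6}$$

Since $|y|\le1$ on $\mathcal F$, property (5) gives $s_1\le s$.

For $p=1$ take $\mathcal D=F''$. Then $F_k=F''$ for every $k\ge1$. Property (5) is clear, and (6) follows from (4) and $\|f_i-g\|=s+\|v_i-g\|$.

For $p>1$ let $\mathcal D$ consist of $F''$ and of all $[y,w]$ with $|y|=1$ that satisfy, for each sign $\sigma$ and each $\beta$,

$$|\sigma y-\ell_\beta|<\tfrac12\quad\Longrightarrow\quad\max_{i\in S_\beta}\|\sigma w-v_i\|\ge1-\delta+s.$$

This dictionary is symmetric. It suffices to check (5) for $|y|=1$. The points $\pm\ell_\beta$ are at least 1 apart, so the premise holds for at most one pair $(\sigma,\beta)$. If there is no such pair, then $[y,w]\in\mathcal D$. If there is one, choose $i\in S_\beta$ with $\|\sigma w-v_i\|\ge1-\delta$ and move $\sigma w$ a distance $s$ directly away from $v_i$. The resulting element belongs to $\mathcal D$, which proves (5).

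To check (6), we may assume that its left side is at most $1+s=\Lambda\delta$. Then $g=t[y,w]$ with $[y,w]\in\mathcal D$, $|y|=1$, $t>0$ and $|ty-\ell_\beta|\le\delta$. Hence $|t-1|\le\delta$ and $|y-\ell_\beta|\le2\delta<1/2$. For some $i\in S_\beta$ we therefore have

$$\|f_i-g\|\ge t\|w-v_i\|-|t-1|\ge(1-\delta)(1-\delta+s)-\delta.$$

*Nonadaptive information.* Let $N$ consist of $n'$ fixed functionals. Let $P$ be the orthogonal projection of $\mathbb R^{Bd}$ onto the orthogonal complement of the kernel of $b\mapsto N(\sum_jb_jv_j)$. For the standard basis vectors $e_i$ we have $\sum_i\|Pe_i\|_2^2=\operatorname{rank}P\le n'$. Hence some block satisfies

$$\sum_{i\in S_\beta}\|Pe_i\|_2^2\le n'/B\le\delta^2.$$

For $i\in S_\beta$ the elements

$$h_i=f_i-\sum_j(Pe_i)_jv_j$$

belong to $\mathcal F$, and $\|h_i-f_i\|\le\delta$ by (3). They all have the information $N(E\ell_\beta)$, so they receive the same approximation. By (4), its error on some $h_i$ is at least $1-2\delta$. If the approximation lies in $F_1$, then by (6) its error on some $h_i$ is at least $1+s-O(\delta)$. Since $J_pr=1$, both lower bounds follow.

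*Adaptive information.* An element of $\mathcal F$ has the form $f=[y,\sum_ic_iv_i]$, where

$$c_i=a_i+b_i,\qquad y=\sum_\beta\lambda_\beta\ell_\beta,\qquad\lambda_\beta=\sum_{i\in S_\beta}a_i.$$

The coordinates of $y$ and the numbers $c_i$ are linear functionals on a finite dimensional subspace. They extend continuously to $L_p$ and may be observed.

In the first round we observe $y$. Call a block *heavy* if $|\langle y,\ell_\beta\rangle|>2\delta^2$, and *light* otherwise. Since $\sum_\beta|\lambda_\beta|\le1$, we have $|\langle y,\ell_\beta\rangle-\lambda_\beta|\le\delta^2$. Thus there are at most $\delta^{-2}$ heavy blocks, and

$$\sum_{\beta\ \rm light}\lambda_\beta^2\le3\delta^2. \tag{7}$$

In the second round we observe $c_i$ for all $i$ in the union $G$ of the heavy blocks. Altogether we use at most $\nu+d\delta^{-2}\le C\ln n'$ observations. Put

$$\hat f=\Big[y,\sum_{i\in G}c_iv_i\Big],\qquad\theta=\sum_{i\in G}|a_i|.$$

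On each light block, shrink the entries of $a$ that have the sign of $\lambda_\beta$ until the sum over the block is zero. This gives a decomposition $a=a'+a''$ outside $G$ with

$$|a_i'|\le|a_i|,\qquad\sum_{i\in S_\beta}a_i'=0,\qquad\sum_{i\in S_\beta}|a_i''|=|\lambda_\beta|.$$

The vector $\sum a_i'v_i$ is $\|a'\|_1/2$ times a convex combination of differences $v_i-v_j$. By (3), its norm is at most $(1-\theta)r$. By (7), $\|a''\|_2\le\sqrt3\,\delta$. Using (3) for $a''$ and $b$, we obtain

$$\|f-\hat f\|\le(1-\theta)r+3\delta.$$

This proves the bound for $r_n$.

Finally, (7) and the choice of the labels give $|\sum_{\beta\ \rm light}\lambda_\beta\ell_\beta|^2\le3\delta^2+\delta^2$, so $|y|\le\theta+2\delta$. Replace $\hat f$ by the network supplied by (5). The error is then at most

$$(1-\theta)r+\theta s+(3+2s)\delta\le\max\{r,s\}+O(\delta).\qquad\square$$

The first two rows of the table now follow.

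**Theorem 2** *For $1\le p<\infty$,*

$$\sup\frac{r_n^{\rm non}}{r_n}=J_p,\qquad\sup\frac{e^{\rm non}(n,k)}{e(n,k)}=1+J_p,$$

*where the suprema are over bounded, convex and symmetric classes in $L_p$, dictionaries, $n$ and $k$, with nonzero denominators. Over all normed spaces the suprema are $2$ and $3$.*

*Proof.* The upper bounds are given by Lemma 1. For the lower bounds, apply Theorem 1 with $r=s$ and with $n'$ so large that $n\le n'$, and let $\eta\to0$. The last statement follows from $J_1=2$. □

The class in Theorem 1 is the unit ball of a norm on its linear span. Hence the first supremum concerns linear problems in the usual sense of information-based complexity. The constant 3 is also sharp in $C[0,1]$, because $L_1$ embeds isometrically in that space and the embedding preserves $e(n,k)$ and $e^{\rm non}(n,k)$.

## 4 Approximation in a Hilbert space

Let $F$ and $H$ be separable Hilbert spaces. By an *ellipsoid* we mean a class $\mathcal F=\{Tu:\|u\|\le1\}$, where $T:H\to F$ is bounded and linear.

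The equality $e(n,k)=\max\{r_n,s_k\}$ is known when the dictionary consists of the axes (Kon and Plaskota, 2001, Theorem 2). When $F_k$ is a closed subspace, it follows from the completion theorem of Parrott (1978). For other dictionaries we approach it by spending a few observations on the choice of the network.

**Theorem 3** *Let $\mathcal F$ be an ellipsoid and $m\ge0$ an integer. For every dictionary,*

$$e^{\rm non}(n,k)\le\sqrt2\,\max\{r_n,s_k\}, \tag{8}$$

$$e(n+m,k)\le\sqrt{1+2^{-m/2}}\ \max\{r_n,s_k\}. \tag{9}$$

*If the dictionary is an orthonormal basis of $F$, then*

$$e(n+m,k)\le\sqrt{1+2^{-m}}\ \max\{r_n,s_k\}. \tag{10}$$

We use the following minimax theorem of Fan (1953). Let $X$ be compact and convex and let $Y$ be convex. If a real function on $X\times Y$ is convex and lower semicontinuous on $X$ and concave on $Y$, then $\min_X\sup_Y=\sup_Y\min_X$. We also use Maurey's sampling argument (see Pisier, 1981) and systematic sampling (Madow, 1949).

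*Proof.* Divide $T$ by an arbitrary number larger than $\max\{r_n,s_k\}$. It then suffices to bound the errors by the stated constants. Take $N_0$ satisfying (2) with $\varepsilon=1$, and let $Z=\ker(N_0T)$. By homogeneity,

$$\|Tz\|\le\|z\|\quad(z\in Z),\qquad\operatorname{dist}(Tu,F_k)\le\|u\|\quad(u\in H). \tag{11}$$

We first observe $N_0f$. If $f=Tu$, this determines the projection $x$ of $u$ onto $Z^\perp$. Thus

$$f=T(x+z),\qquad z\in Z,\qquad\|z\|\le b:=\sqrt{1-\|x\|^2}.$$

Put $M=2^m$.

*Selection from a list.* Given $g_1,\dots,g_M\in F_k$, we can use $m$ adaptive observations to find a member $g$ of this list with

$$\|f-g\|^2\le\frac1M\sum_{j=1}^M\|f-g_j\|^2. \tag{12}$$

Indeed, split the list into halves with means $\bar g'$ and $\bar g''$. The averages of $\|f-g_j\|^2$ over the halves differ by a known number minus $2\langle f,\bar g'-\bar g''\rangle$. One observation therefore identifies the half with the smaller average. We keep that half and repeat. It remains to construct a good list from $x$ alone.

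*Arbitrary dictionaries.* For a finitely supported probability measure $\mu$ on $F_k$, consider

$$\|x+z\|^2-\mathbb E_\mu\|T(x+z)-g\|^2.$$

By (11), this is a continuous convex function of $z\in Z$, and its supremum over $\mu$ is nonnegative. The ball $\|z\|\le b$ is weakly compact. For any $\eta>0$, the minimax theorem gives a $\mu$ such that

$$\mathbb E_\mu\|T(x+z)-g\|^2\le\|x+z\|^2+\eta\qquad(z\in Z,\ \|z\|\le b). \tag{13}$$

Write $\rho=Tx-g$. Taking $z=0$ shows that $\mathbb E_\mu\|\rho\|^2\le\|x\|^2+\eta$.

Draw $g_1,\dots,g_M$ independently from $\mu$, and let $\rho_j=Tx-g_j$. Expand the squares and use $\|Tz\|\le b$. Simultaneously for all admissible $z$, the average in (12) exceeds the left side of (13) by at most

$$\Big(\frac1M\sum_j\|\rho_j\|^2-\mathbb E_\mu\|\rho\|^2\Big)+2b\,\Big\|\frac1M\sum_j\rho_j-\mathbb E_\mu\rho\Big\|.$$

The expectation of this quantity is at most

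$$2b\sqrt{(\|x\|^2+\eta)/M}\le(1+\eta)M^{-1/2}.$$

Hence, for some list, the average in (12) never exceeds $(1+\eta)(1+M^{-1/2})$. This proves (9). For $m=0$ only $N_0$ is observed, which proves (8).

*Orthonormal bases.* Subscripts now denote coordinates in the basis. Put $\lambda=1+1/M$. Let $X$ be the set of sequences $q$ with $0\le q_i\le1$ and $\sum_i(1-q_i)\le k$. It is compact in the product topology. For $q\in X$ and $u\in x+Z$ define

$$\Phi(q,u)=\sum_iq_i(Tu)_i^2-\lambda\|u\|^2.$$

This function is continuous and affine in $q$. By (11), it is strongly concave in $u$. Moreover,

$$\min_{q\in X}\Phi(q,u)=\operatorname{dist}(Tu,F_k)^2-\lambda\|u\|^2$$

is concave, continuous and at most $-\|u\|^2/M$, so it attains its maximum. By the minimax theorem, $\Phi$ has a saddle point $(q,\bar u)$. With $h=T\bar u$ we have $\sum_iq_ih_i^2=\operatorname{dist}(h,F_k)^2\le\|\bar u\|^2$, and hence

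$$\Phi(q,\bar u)\le-\frac1M\sum_iq_ih_i^2. \tag{14}$$

We now round $q$. Place consecutive half-open intervals of lengths $1-q_i$ in $[0,k)$, and draw $\tau$ uniformly from $[0,1)$. For $1\le j\le M$, let $S_j$ be the set of indices whose intervals meet $(\tau+j)/M+\mathbb Z$. Then $|S_j|\le k$. Let $\hat q_i$ be the fraction of these sets that omit $i$. Then $\hat q\in X$, and $\hat q_i$ is an unbiased rounding of $q_i$ to a neighboring multiple of $1/M$.

Put $\Delta_i=\hat q_i-q_i$, and write $Mq_i=l+\theta$ with $l\in\{0,\dots,M-1\}$ and $0\le\theta\le1$. Since $\lambda-\hat q_i\ge(M-l)/M$,

$$\mathbb E\,\frac{\Delta_i^2}{\lambda-\hat q_i}\le\frac{\theta(1-\theta)}{M(M-l)}\le\frac{q_i}M. \tag{15}$$

The last step uses $(l+\theta)(M-l)\ge\theta(l+1)(M-l)\ge\theta M$.

Let $z\in Z$ and $w=Tz$. Since $\bar u$ maximizes $\Phi(q,\cdot)$, the expansion of $\Phi(q,\bar u+z)$ has no linear term. Using $\|w\|\le\|z\|$ and completing squares, we get

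$$\begin{aligned}\Phi(\hat q,\bar u+z)&=\Phi(q,\bar u)+\sum_i\big(\Delta_ih_i^2+2\Delta_ih_iw_i+\hat q_iw_i^2\big)-\lambda\|z\|^2\\&\le\Phi(q,\bar u)+\sum_ih_i^2\Big(\Delta_i+\frac{\Delta_i^2}{\lambda-\hat q_i}\Big).\end{aligned}$$

The last expression does not depend on $z$. By (14) and (15), its expectation is nonpositive. We can therefore fix $\tau$ so that $\Phi(\hat q,\cdot)\le0$ on $x+Z$.

Let $\hat u$ maximize $\Phi(\hat q,\cdot)$ on $x+Z$, and let $g_j\in F_k$ be the restriction of $T\hat u$ to the coordinates in $S_j$. For $u=\hat u+z$ and $w=Tz$,

$$\begin{aligned}\frac1M\sum_j\|Tu-g_j\|^2-\lambda\|u\|^2&=\Phi(\hat q,u)+\sum_i(1-\hat q_i)w_i^2\\&=\Phi(\hat q,\hat u)+\|w\|^2-\lambda\|z\|^2\le0.\end{aligned}$$

Thus the average in (12) is at most $\lambda$, which proves (10). □

In the terminology of Kon and Plaskota, let $\mathrm{IC}^{\rm wor}(\varepsilon)$ and $\mathrm{NC}^{\rm wor}(\varepsilon)$ be the numbers of observations and of neurons that are separately needed for error $\varepsilon$. By (9), for any ellipsoid, any dictionary and $0<\delta<1$, error $(1+\delta)\varepsilon$ can be achieved with

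$$\mathrm{IC}^{\rm wor}(\varepsilon)+\lceil2\log_2(1/\delta)\rceil\ \text{ observations and }\ \mathrm{NC}^{\rm wor}(\varepsilon)\ \text{ neurons.}$$

## 5 Lower bounds for ellipsoids

We first show that the selection by halving cannot be improved. The examples have one very long axis. The next lemma says that one observation must be spent on this axis, and that each of the others is worth only one halving.

Let $H=\mathbb R\oplus\ell_2(I)$ with $|I|>m$, and let $e_0=(1,0)$. Let $0<\eta<1/3$, and let $a_0,b>0$ satisfy $a_0^2+b^2=(1-3\eta)^2$. With $M=2^m$, define

$$C_i=\{(a_0,z):\ \|z\|\le b,\ z_i\ge b/\sqrt M\},\qquad i\in I.$$

**Lemma 3** *For any adaptive information on $H$ with at most $m+1$ observations, there is a closed affine subspace $A$ of finite codimension on which the information is constant and for which one of the following holds.*

*(a) $A$ contains two points of the unit ball whose first coordinates differ by at least $2\eta^{m+2}$.*

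*(b) For every $i\in I$, $A$ contains a point within $2\eta$ of some point of $C_i$.*

*Proof.* By orthogonalizing, and adding observations if necessary, we may assume that along each sequence of answers the observations are inner products with orthonormal vectors $\xi_1,\dots,\xi_{m+1}$. Let $P_j$ be the orthogonal projection onto $\{\xi_1,\dots,\xi_j\}^\perp$, with $P_0$ the identity. Call step $j$ *special* if it is the first step with $\|P_je_0\|<\eta\|P_{j-1}e_0\|$.

We choose the answers successively. We maintain weakly compact convex sets $K_i$ whose points agree with all answers given so far. Initially $K_i=C_i$. Any $M$ of these sets have a common point: put $z_i=b/\sqrt M$ at their indices and zero elsewhere.

Consider a step that is not special, and suppose that any $2t$ of the sets have a common point. Then any two $t$-fold intersections meet. Their images under $\langle\cdot,\xi_j\rangle$ are pairwise intersecting compact intervals, so they have a common point by Helly's theorem on the line. We give this point as the answer and intersect each $K_i$ with the corresponding hyperplane. Any $t$ of the new sets have a common point. This can be done $m$ times.

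At the special step, the component of $\xi_j$ orthogonal to $P_{j-1}e_0$ has norm less than $\eta$. Differences of points of $\bigcup_iK_i$ have norm at most 2. They lie in the range of $P_{j-1}$ and are orthogonal to $e_0$, hence to $P_{j-1}e_0$. So $\langle\cdot,\xi_j\rangle$ varies by at most $2\eta$ on this union. We answer with one of its values there and project each $K_i$ along $\xi_j$ onto the corresponding hyperplane. Points move by at most $2\eta$, the earlier answers remain valid, and sets that had a common point still have one.

Let $A$ be the affine subspace defined by all the answers. If a special step occurs, there are $m$ other steps. All the final sets $K_i$ are then nonempty, and (b) holds.

If no step is special, answer the last observation by its value at some point $u$ of one of the sets $K_i$. Since $\|P_{m+1}e_0\|\ge\eta^{m+1}$, the points $u\pm\eta P_{m+1}e_0/\|P_{m+1}e_0\|$ give (a). □

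**Theorem 4** *For every $m\ge0$, the constants in (9) and (10) are best possible, already for $n=1$.*

*Proof.* An observation of $Tu$ is also an observation of $u$, so Lemma 3 applies to any algorithm with $m+1$ observations.

For (9), let $F=H=\mathbb R\oplus\ell_2$, $k=1$, and

$$T(a,z)=(\Lambda a,z),\qquad\mathcal D=\{(\Lambda,-e_i):i\ge1\},\qquad\Lambda=2\eta^{-m-2}.$$

Observing the first coordinate gives $r_1\le1$. The network $a(\Lambda,-e_i)$ has squared error $a^2+\|z\|^2+2az_i$. Since $z_i\to0$, we also have $s_1\le1$.

Apply Lemma 3 with $a_0=b$. In case (a) the error is at least 2. In case (b), let $t(\Lambda,-e_i)$ be the output on $A$. Take $u\in A$ within $2\eta$ of a point $(a_0,z')\in C_i$. Since $A$ has finite codimension, there is a vector $(0,w)$ parallel to $A$, with $w$ orthogonal to $z'$ and $e_i$, such that $\|z'+w\|=b$. The point $(a,z)=u+(0,w)$ lies in $A$ and in the unit ball.

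If the error at this point is less than 2, then $|a-t|\le2/\Lambda\le\eta$, so $|a_0-t|\le3\eta$. The error is then at least

$$\|z+te_i\|\ge\|z'+w+a_0e_i\|-5\eta\ge(1-3\eta)\sqrt{1+M^{-1/2}}-5\eta.$$

Letting $\eta\to0$ proves that (9) is sharp.

For (10), let $F=\mathbb R^d$ with the standard basis as the dictionary, and let

$$k=d-1,\qquad H=\mathbb R\oplus\mathbb R^d,\qquad T(a,z)=a(1,\dots,1)+z.$$

Observing the projection onto $(1,\dots,1)$ gives $r_1\le1$. Some coordinate of $z$ has modulus at most $\|z\|/\sqrt d$, and omitting that coordinate gives $s_k\le\sqrt{1+1/d}$.

Apply Lemma 3 with $a_0=b\sqrt M$. In case (a) the error is at least $\sqrt d\,\eta^{m+2}-1$. In case (b) the output on $A$ has a zero coordinate $i$. A point $u\in A$ within $2\eta$ of $C_i$ lies in the unit ball, and the error there is at least

$$(Tu)_i\ge a_0+b/\sqrt M-4\eta=(1-3\eta)\sqrt{1+1/M}-4\eta.$$

Let $d\to\infty$ and then $\eta\to0$. □

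Finally, the additional observations in Theorem 3 must be adaptive.

**Theorem 5** *For every $n'\ge1$ and $\delta>0$ there are an ellipsoid in a Euclidean space and a number $k$ such that, with the standard basis as the dictionary,*

$$\max\{r_2,s_k\}\le1+\delta,\qquad e^{\rm non}(n',k)\ge\sqrt2-\delta.$$

*Consequently, the supremum of $e^{\rm non}(n,k)/e(n,k)$ over ellipsoids is $\sqrt2$, both for arbitrary dictionaries and for orthonormal bases.*

*Proof.* Take an even $B\ge\max\{4,2n'/\delta\}$ and an integer $d\ge1/\delta$. Divide the coordinates of $F=\mathbb R^{Bd}$ into blocks $S_1,\dots,S_B$ of size $d$, and let $k=Bd-1$. Let $\omega_\beta\in\mathbb R^2$ be the unit vector at angle $\beta\pi/B$. Define $T:\mathbb R^2\oplus F\to F$ by

$$T(y,z)=Uy+z,\qquad(Uy)_i=\frac{\langle y,\omega_\beta\rangle}{\sin(\pi/(2B))}\quad(i\in S_\beta).$$

Observing the projection onto the range of $U$ gives $r_2\le1$. Every $y$ is within angle $\pi/(2B)$ of one of the lines $\omega_\beta^\perp$. The corresponding block contains a coordinate of $T(y,z)$ of modulus at most $|y|+\|z\|/\sqrt d$. Hence $s_k\le\sqrt{1+1/d}\le1+\delta$.

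Let $N$ consist of $n'$ fixed functionals, and let $P$ be the orthogonal projection onto $(\ker N)^\perp$. Since $\sum_i\|Pe_i\|^2\le n'$, there are two consecutive blocks on which $\|Pe_i\|^2\le2n'/B\le\delta$ for all $i$. Let $y$ be a unit vector bisecting the acute angle between their lines $\omega_\beta^\perp$. Then $|(Uy)_i|=1$ on these two blocks. On all other blocks,

$$|(Uy)_i|\ge\frac{\sin(3\pi/(2B))}{\sin(\pi/(2B))}\ge2.$$

All elements $(Uy+z)/\sqrt2$ with $z\in\ker N$ and $\|z\|\le1$ belong to $\mathcal F$ and receive the same network. This network has a zero coordinate $i$. If $i$ lies outside the two blocks, then $z=0$ gives error at least $\sqrt2$. Otherwise one of the vectors $z=\pm(e_i-Pe_i)$ gives error at least $(2-\delta)/\sqrt2\ge\sqrt2-\delta$.

For the last statement take $n'=2+m$. By (10), $e(n',k)\le(1+\delta)\sqrt{1+2^{-m}}$. Letting $m\to\infty$ and $\delta\to0$ shows that the supremum is at least $\sqrt2$. It is at most $\sqrt2$ by (8). □

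## References

1. Domínguez Benavides, T. (1991), Normal structure coefficients of $L^p(\Omega)$, *Proc. Roy. Soc. Edinburgh Sect. A* **117**, pp. 299–303.
2. Fan, K. (1953), Minimax theorems, *Proc. Nat. Acad. Sci. USA* **39**, pp. 42–47.
3. Gal, S., and Micchelli, C.A. (1980), Optimal sequential and non-sequential procedures for evaluating a functional, *Applicable Analysis* **10**, pp. 105–120.
4. Kon, M.A., and Novak, E. (1989), On the adaptive and continuous information problems, *J. of Complexity* **5**, pp. 345–362.
5. Kon, M.A., and Novak, E. (1990), The adaption problem for approximating linear operators, *Bull. Amer. Math. Soc.* **23**, pp. 159–165.
6. Kon, M.A., and Plaskota, L. (2001), Complexity of neural network approximation with limited information: a worst case approach, *J. of Complexity* **17**, pp. 345–365.
7. Krieg, D., Novak, E., and Ullrich, M. (2026), On the power of adaption and randomization 2: Non-symmetric convex sets, arXiv:2610.33733.
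8. Krieg, D., and Ullrich, M. (2026), Approximation of functions: Optimal sampling and complexity, arXiv:2602.02066.
9. Madow, W.G. (1949), On the theory of systematic sampling, II, *Ann. Math. Statist.* **20**, pp. 333–354.
10. Nelson, J., Nguyen, H.L., and Woodruff, D.P. (2014), On deterministic sketching and streaming for sparse recovery and norm estimation, *Linear Algebra Appl.* **441**, pp. 152–167.
11. Novak, E. (1996), On the power of adaption, *J. of Complexity* **12**, pp. 199–237.
12. Novak, E., and Woźniakowski, H. (2008), *Tractability of Multivariate Problems, Vol. I: Linear Information*, European Math. Soc., Zürich.
13. Parrott, S. (1978), On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem, *J. Funct. Anal.* **30**, pp. 311–328.
14. Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V, École Polytechnique, Palaiseau.
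15. Prus, S. (1990), On Bynum's fixed point theorem, *Atti Sem. Mat. Fis. Univ. Modena* **38**, pp. 535–545.
16. Traub, J.F., and Woźniakowski, H. (1980), *A General Theory of Optimal Algorithms*, Academic Press, New York.
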